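# Identifying Latent Individual-Specific Factors with a Single Product Statistic

Claude

*Autonomous unpublished manuscript*

## Abstract

In individualized reinforcement learning, a latent, time-invariant factor determines how each individual's state responds to actions. Sun et al. (NeurIPS 2024) show that a factor with finitely many values is identifiable under nonparametric transitions. Their proof rests on a theorem of Vandermeulen and Scott, which is proved with tensor products of Hilbert spaces. In this paper, we give a self-contained proof that computes the expectation of one product of centered indicators. The computation shows that a learned model cannot give any component more weight than the true model does. Since both sets of weights sum to one, the models agree. The argument attains the sharp group size $2G-1$, and with $2G$ individuals it needs no bound on the number of learned groups. We also prove the companion result for long trajectories without mixture theory.

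## 1 Introduction

Reinforcement learning (RL) chooses actions according to their effect on future states. When the subjects are people, that effect varies: one treatment may move two patients in the same condition in different directions. Sun et al. [1] describe this variation by a latent *individual-specific factor* $\kappa$, which enters every transition and divides the population into $G$ groups.

Their main result, Theorem 4.1 of [1], says that finite trajectories identify $\kappa$ up to relabeling when every group has more than $2G-1$ members. The proof writes the observed law as a finite mixture and then quotes the identifiability of mixtures from grouped samples [2] as Lemma B.1. That lemma contains the difficulty. How little is needed to prove the whole result?

It suffices to know that expectations of independent variables multiply. Two different laws $\nu$ and $\rho$ disagree on some event $A$, so $\mathbf 1_A-\rho(A)$ has mean zero under $\rho$ and nonzero mean under $\nu$. Each member of a group can therefore be used to cancel one unwanted component. If two members are used per component, the contribution of every law becomes a square, and a single inequality finishes the proof. The contributions are as follows:

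- We prove Theorem 4.1 of [1], including the lemma it quotes, by one expectation calculation (Appendix B.3). The proof uses no densities, Hilbert spaces, linear independence, or induction.
- The same calculation covers $2G$ members with any number of learned groups, and $2G-1$ members with at most $G$ learned groups. These are separate theorems in [3].
- We derive the long-trajectory result, Theorem 4.2 of [1], from a law of large numbers.

The statements in [1] are informal. We adopt the hypotheses on which their proofs rely, and Appendix C shows that the literal readings fail without them.

## 2 Related Work

**Mixtures with Grouped Samples** The threshold $2G-1$ is classical for binomial mixtures [6]. It was extended to finite sample spaces [7, 8] and to components separated by a common cut point [9]. Vandermeulen and Scott [2, 3] proved it for arbitrary components and showed that it is sharp. In [3] they also showed that $2G$ samples exclude every other finite mixture. Their identifiability proof has four stages:

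1. Remove the components shared by the two models.
2. Represent the remaining components and their powers by square-integrable densities.
3. Identify the $L^2$ space of a product measure with a Hilbert tensor power.
4. Prove by induction that the tensor powers of the densities are linearly independent.

Vandermeulen and Saitenmacher [4, Lemma 5.2] obtain the last stage directly by pairing with a product of dual vectors. Inserting their lemma into [2] gives the simplest earlier proof in full generality that we know.

**Comparisons with Related Works** Cancelling one component per coordinate is an existing idea. It is Lagrange interpolation, and it underlies both [4, Lemma 5.2] and the inductive analysis of characteristic polynomials for finite alphabets in [5]. Squared test vectors are used to exclude extra components in [3, 4]. Bounding the mass of an atom by a squared polynomial is standard in the moment problem [10].

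Our simplification has two parts. Building the test from events removes stages 2 and 3. Using it to bound each weight from one side removes stages 1 and 4, together with the separate argument for an unknown number of groups. Each factor has its own event, so we also need no statistic that separates all components at once and no reduction to a finite alphabet.

**Long Trajectories** Estimating each individual's dynamics and then merging individuals is the strategy sketched in [1, Appendix B.3.2], and we follow it for Theorem 4.2. Finite-sample clustering guarantees for mixtures of finite Markov decision processes are given in [11].

## 3 Problem Formulation

**Data Generation Process** We use the latent individualized state-transition process of [1]. Individual $m$ has a label $\kappa_m\in[G]=\{1,\dots,G\}$ and evolves by

$$\mathbf s_t^m=f(\mathbf s_{t-1}^m,\mathbf a_{t-1}^m,\kappa_m,\epsilon_t^m). \tag{1}$$

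States and actions lie in Euclidean spaces, and $f$ is any measurable function. Actions follow a fixed policy, and the noise terms are identically distributed and independent of the past. Given their labels, individuals evolve independently. We write $K_g(\cdot\mid s,a)$ for the law of $f(s,a,g,\epsilon)$.

A *record* $X$ is what is observed of a trajectory of finite length $T\ge1$. It may be the whole trajectory, or a single triple $(s,a,s')$ taken at a fixed or independently drawn time. If the members of group $g$ share an initial-state distribution, then by Eq. (1) their records share a law $\mu_g$. We call $\mu_g$ a *component*.

**Definition 3.1** (Grouped Observations). *A label $\kappa$ is drawn with probabilities $\pi_1,\dots,\pi_G$, and the records $X_1,\dots,X_n$ of $n$ individuals with that label are observed. The label is hidden, so the observed law is*

$$\mathbb P_n=\sum_{g=1}^G\pi_g\,\mu_g^{\otimes n}. \tag{2}$$

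**Objectives** We compare the true model with a learned model of the same form. The learned model has $\hat G$ groups, and its quantities carry hats. The aim is to show that equal observed laws force equal latent structure.

## 4 Identifiability Analysis

We treat finite trajectories first and long trajectories second. Appendix B discusses the assumptions and gives the proofs.

**Finite Trajectories**

**Definition 4.1** (Group-wise Identifiability). *The factor $\kappa$ is group-wise identifiable if, for every learned model under consideration, $\hat{\mathbb P}_n=\mathbb P_n$ holds exactly when there is a bijection $h:[G]\to[\hat G]$ with*

$$\hat\pi_{h(g)}=\pi_g\quad\text{and}\quad\hat\mu_{h(g)}=\mu_g\qquad\text{for all }g. \tag{3}$$

Eq. (3) says that the two models can be realized with the same records and with $\hat\kappa=h(\kappa)$, which is the conclusion sought in [1].

**Assumption 4.1** (Group Determinacy). *In each model, the weights are positive and the components are pairwise distinct.*

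**Theorem 4.1.** *Consider the process in Eq. (1) with finite trajectory length and a common initial-state distribution within each group. Under Assumption 4.1, $\kappa$ is group-wise identifiable in each of the following cases:*

*(i) $n>2G-1$, with $\hat G$ any finite number;*

*(ii) $n\ge 2G-1$, with $\hat G\le G$.*

*When the observed laws agree, also $\hat K_{h(g)}(\cdot\mid s,a)=K_g(\cdot\mid s,a)$ for almost every pair $(s,a)$ recorded in group $g$.*

Case (i) has the group size assumed in [1]. Case (ii) is the sharp statement quoted there as Lemma B.1.

**Long Trajectories** Now let $M$ individuals have fixed labels, with all $G$ groups nonempty. Memberships are unknown, and initial-state distributions are arbitrary.

**Assumption 4.2** (Long-run Frequencies). *There is a given Borel set $C$ of state-action pairs that each individual $m$ almost surely visits at infinitely many times $t_1<t_2<\cdots$. There are probability measures $\lambda_m$ such that, for each bounded Borel function $\psi$,*

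$$\frac1N\sum_{j=1}^N\psi(\mathbf s^m_{t_j},\mathbf a^m_{t_j})\longrightarrow\int\psi\,d\lambda_m\quad\text{almost surely.}$$

Define the individual transition law $Q_m(ds,da,ds')=\lambda_m(ds,da)\,K_{\kappa_m}(ds'\mid s,a)$.

**Theorem 4.2.** *Consider the process in Eq. (1) under Assumption 4.2 and one of two overlap conditions:*

*(a) $\lambda_l=\lambda_m$ whenever $\kappa_l=\kappa_m$, and $Q_l\ne Q_m$ whenever $\kappa_l\ne\kappa_m$.*

*(b) Whenever $\kappa_l\neq\kappa_m$, the kernels $K_{\kappa_l}$ and $K_{\kappa_m}$ differ $\sigma$-almost everywhere, for some nonzero measure $\sigma$ that is absolutely continuous with respect to both $\lambda_l$ and $\lambda_m$.*

*Then the infinite trajectories almost surely determine the partition into groups. If a learned model satisfies the same condition and gives each individual the same trajectory law, then $\hat\kappa_m=h(\kappa_m)$ for all $m$, with $h$ a bijection. Under (b), it suffices that the learned model has the same trajectory laws and at most $G$ groups.*

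## 5 Conclusion and Limitations

Identifiability of a finite individual-specific factor follows from the expectation of one bounded statistic. Three limitations remain. (1) The statistic depends on the components being compared, so it proves uniqueness but is not an estimator. (2) Transitions are identified only where the policy supplies data. (3) Theorem 4.3 of [1] concerns a separate, parametric model and is not treated here.

## References

[1] Y. Sun, B. Huang, Y. Yao, D. Zeng, X. Dong, S. Jin, B. Sun, R. Legaspi, K. Ikeda, P. Spirtes, and K. Zhang. Identifying latent state-transition processes for individualized reinforcement learning. *Advances in Neural Information Processing Systems*, 2024.

[2] R. A. Vandermeulen and C. D. Scott. On the identifiability of mixture models from grouped samples. *arXiv:1502.06644*, 2015.

[3] R. A. Vandermeulen and C. D. Scott. An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 47(5), 2019.

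[4] R. A. Vandermeulen and R. Saitenmacher. Generalized identifiability bounds for mixture models with grouped samples. *arXiv:2207.11164*, 2022.

[5] B. Tahmasebi, S. A. Motahari, and M. A. Maddah-Ali. On the identifiability of finite mixtures of finite product measures. *arXiv:1807.05444*, 2018.

[6] H. Teicher. Identifiability of finite mixtures. *Annals of Mathematical Statistics*, 34(4):1265–1269, 1963.

[7] R. Elmore and S. Wang. Identifiability and estimation in finite mixture models with multinomial components. Technical report, Pennsylvania State University, 2003.

[8] Y. Rabani, L. J. Schulman, and C. Swamy. Learning mixtures of arbitrary distributions over large discrete domains. In *Innovations in Theoretical Computer Science*, pages 207–224, 2014.

[9] T. P. Hettmansperger and H. Thomas. Almost nonparametric inference for repeated measures in mixture models. *Journal of the Royal Statistical Society B*, 62(4), 2000.

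[10] N. I. Akhiezer. *The Classical Moment Problem and Some Related Questions in Analysis*. Oliver & Boyd, 1965.

[11] C. Kausik, K. Tan, and A. Tewari. Learning mixtures of Markov chains and MDPs. *arXiv:2211.09403*, 2022.

[12] K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19(3):357–367, 1967.

# Supplementary Materials

## A Notation and Terminology

| Symbol | Meaning |
|---|---|
| $G,\ \hat G$ | Numbers of true and learned groups |
| $n$ | Number of records observed together |
| $\pi_g,\ \mu_g,\ K_g$ | Weight, record law, and transition kernel of group $g$ |
| $\mathbb E,\ \hat{\mathbb E}$ | Expectations under the true and learned models |
| $\lambda_m,\ Q_m$ | Long-run laws of $(s,a)$ and $(s,a,s')$ along visits to $C$ |

## B Identifiability Theory

### B.1 Preliminaries

The identification of $\kappa$ in Theorem 4.1 uses only the product rule for expectations of independent bounded variables. The remaining claims use two standard facts.

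**(F1)** Borel probability measures on a Euclidean space that agree on all boxes with rational endpoints are equal. Consequently, two kernels that give the same joint law with a first marginal $\lambda$ agree $\lambda$-almost everywhere.

**(F2)** Martingale differences with $|D_j|\le1$ satisfy $\mathbb P(|\sum_{j\le N}D_j|\ge N\delta)\le2e^{-N\delta^2/2}$ for every $\delta>0$ [12]. By the Borel–Cantelli lemma, their averages tend to zero almost surely.

### B.2 Discussions on Assumptions

**Group Determinacy** Distinct components are part of this assumption as explained in [1, Appendix B.2]. Labels with the same record law cannot be distinguished and count as one group.

**Grouped Observations** Definition 3.1 is the sampling model of [1, Lemma B.1], and hence the one used in the proof there. The pooled law of a single triple does not suffice (Example C.1). One could instead take each individual's own record law as given. In that reading the theorem is immediate, because two individuals share a label exactly when their laws are equal.

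**Long Trajectories and Overlap** The proof in [1] applies Lemma B.1 to the successors of a repeatedly visited pair $(s^*,a^*)$. This needs every individual to keep returning to that pair, and it needs the laws $K_g(\cdot\mid s^*,a^*)$ to be distinct. In that setting, Assumption 4.2 and both overlap conditions hold with $C=\{(s^*,a^*)\}$. Larger sets $C$ accommodate continuous states that never recur exactly. Condition (a) imposes the overlap equality of [1] on all pairs within a group. One pair per group does not suffice (Example C.2).

### B.3 Proof of Theorem 4.1

*Proof.* Eq. (3) clearly implies $\hat{\mathbb P}_n=\mathbb P_n$. Conversely, suppose that $\hat{\mathbb P}_n=\mathbb P_n$. Let $w(\mu)$ and $\hat w(\mu)$ be the weights that the two models give to a law $\mu$, taken to be zero if it is not a component. Eq. (3) is the assertion $\hat w=w$.

Fix a learned component $\nu$. In case (i), let $\rho_1,\dots,\rho_k$ list every true component other than $\nu$ **twice**, so that $k\le2G\le n$. Choose events $A_j$ with $\nu(A_j)\ne\rho_j(A_j)$, using the same event for both copies of a component. Put

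$$\Phi=\prod_{j=1}^k\frac{\mathbf 1_{A_j}(X_j)-\rho_j(A_j)}{\nu(A_j)-\rho_j(A_j)},\qquad q(\mu)=\prod_{j=1}^k\frac{\mu(A_j)-\rho_j(A_j)}{\nu(A_j)-\rho_j(A_j)},$$

with empty products equal to $1$. By independence, $q(\mu)$ is the mean of $\Phi$ under $\mu^{\otimes n}$. The function $q$ equals $1$ at $\nu$, vanishes at every true component other than $\nu$, and is nonnegative because it is a square. Hence Eq. (2) gives

$$\hat w(\nu)\ \le\ \sum_\mu\hat w(\mu)q(\mu)\ =\ \hat{\mathbb E}\,\Phi\ =\ \mathbb E\,\Phi\ =\ \sum_\mu w(\mu)q(\mu)\ =\ w(\nu). \tag{4}$$

Thus $\hat w\le w$ everywhere. Both sum to one, so $\hat w=w$.

In case (ii), list instead every component of either model other than $\nu$ **once**, so that $k\le G+\hat G-1\le n$. Then $q$ equals $1$ at $\nu$ and vanishes at all other components of both models. Eq. (4) holds again, with the same conclusion.

Finally, $\hat\mu_{h(g)}=\mu_g$ gives each recorded triple $(s,a,s')$ the same law in the two matched groups. Their kernels therefore agree almost everywhere by (F1). $\square$

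**Remark B.1.** The proof of $\hat w=w$ works on any measurable space. It therefore proves in full the theorems of [2, 3] that mixtures with $G$ components are $(2G-1)$-identifiable and $2G$-determined.

### B.4 Proof of Theorem 4.2

*Proof.* We first show that the trajectory of individual $m$ determines $Q_m$. For a rational box $B$ of triples, put

$$\psi(s,a)=K_{\kappa_m}\big(\{s':(s,a,s')\in B\}\mid s,a\big),$$

$$D_j=\mathbf 1_B(\mathbf s^m_{t_j},\mathbf a^m_{t_j},\mathbf s^m_{t_j+1})-\psi(\mathbf s^m_{t_j},\mathbf a^m_{t_j}).$$

The event $\{t_j=t\}$ depends only on the history through $(\mathbf s^m_t,\mathbf a^m_t)$, and $\epsilon^m_{t+1}$ is independent of that history. So $D_j$ has mean zero given the history through time $t_j$, which determines $D_1,\dots,D_{j-1}$. By (F2) and Assumption 4.2, the frequency of $B$ along the visits tends almost surely to $\int\psi\,d\lambda_m=Q_m(B)$. There are countably many boxes, so by (F1) these limits almost surely determine $Q_m$.

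Under (a), $\kappa_l=\kappa_m$ holds exactly when $Q_l=Q_m$.

Under (b), $\kappa_l=\kappa_m$ holds exactly when one kernel is a conditional law of $s'$ given $(s,a)$ for both $Q_l$ and $Q_m$. Equal labels supply such a kernel. Conversely, by (F1), such a kernel equals $K_{\kappa_l}$ $\lambda_l$-almost everywhere and $K_{\kappa_m}$ $\lambda_m$-almost everywhere. If the labels differed, these two kernels would agree $\sigma$-almost everywhere, contradicting (b).

In either case, the partition is read from $Q_1,\dots,Q_M$ by a rule that does not depend on the model. A learned model with the same trajectory laws has the same limiting frequencies, and hence the same $Q_m$. If it satisfies the same overlap condition, it has the same partition, which defines $h$.

If only the true model satisfies (b), equal learned labels still supply a common kernel. The learned partition therefore refines the true one. If it has at most $G$ cells, the two partitions coincide. $\square$

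## C Further Discussion on Identifiability

### C.1 Unrestricted Learned Factors

In case (i), even the finiteness of the learned factor is unnecessary.

**Proposition C.1.** *Let the true model be as in Theorem 4.1(i). Let $\hat\kappa$ have an arbitrary distribution, with record laws $\hat\mu_{\hat\kappa}$ depending measurably on it. If $\hat{\mathbb P}_n=\mathbb P_n$, then $\hat\mu_{\hat\kappa}\in\{\mu_1,\dots,\mu_G\}$ almost surely. Theorem 4.1 therefore applies after discarding a null set and merging values with equal record laws.*

*Proof.* For rational boxes $A_1,\dots,A_G$, conditional independence and equality of the observed laws give

$$\hat{\mathbb E}\prod_{g=1}^G\big(\hat\mu_{\hat\kappa}(A_g)-\mu_g(A_g)\big)^2=\mathbb E\prod_{g=1}^G\ \prod_{j=2g-1}^{2g}\big(\mathbf 1_{A_g}(X_j)-\mu_g(A_g)\big)=0.$$

Almost surely, all of the countably many products on the left vanish. By (F1), a law different from every $\mu_g$ would make one of them positive. $\square$

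### C.2 Examples

**Example C.1** (Pooled transitions do not suffice). Take one action, $T=1$, $s_0=0$, and $s_1\sim\mathrm{Bernoulli}(p_\kappa)$. Compare

$$\pi=(\tfrac12,\tfrac12),\quad p=(\tfrac14,\tfrac34)\qquad\text{with}\qquad\hat\pi=(\tfrac13,\tfrac23),\quad\hat p=(\tfrac16,\tfrac23).$$

Both give $\mathbb P(s_1=1)=\tfrac12$, so the pooled laws of $(s,a,s')$ agree however large the groups are. The weights differ, so no bijection carries $\kappa$ to $\hat\kappa$.

**Example C.2** (One overlapping pair per group does not suffice). Take one action and states $1,2,3$. Let cohort $i$ consist of four individuals who start at state $i$. Write a deterministic transition as the list of images of $1,2,3$.

- In the first model, cohorts 1 and 2 form a group with transition $(1,2,1)$, and cohort 3 forms a group with transition $(3,3,3)$.
- In the second model, cohort 1 forms a group with transition $(1,1,1)$, and cohorts 2 and 3 form a group with transition $(3,2,3)$.

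In both models, every individual stays at its initial state forever. Every group has more than $2G-1=3$ members and contains two individuals with the same state-action law. Nevertheless, the partitions differ.
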